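# A Sharp Condition for Joint Smoothing to Improve on Separate Smoothing of Correlated Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Guo and Brown (2000) proved that two curves observed with correlated errors are estimated more precisely by a joint smoothing spline than by separate splines, on average over a prior that makes the curves independent. We determine exactly when the gain survives without that prior. We allow any number of responses on a common design with Gaussian errors, and we bound the roughness matrix of the curves by a member of a compact convex set. For known error covariance, we give a necessary and sufficient condition for the other responses to lower the minimax risk for one curve. The condition is the same for all finite designs with distinct points and all quadratic losses not confined to the polynomial trend. In the setting of Wang, Guo and Brown it reduces to $\rho\ne0$. When the $k$th standardized curve has its own roughness bound $s_k^2$, it becomes $|\rho_{1k}|>s_k/s_1$ for some $k$. Under the condition, every marginal spline is improved by a joint spline. For regular designs the relative gain in squared error has a positive limit, and this limit is attained without knowledge of the covariance or the bounds.

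*Keywords:* Cokriging; Least favorable prior; Minimax risk; Penalized weighted least-squares; Seemingly unrelated regression; Smoothing spline.

## 1 Introduction

Several responses are often recorded at the same times, as when two hormones are assayed in each of a series of blood samples. Their errors are then correlated. An investigator who wants one of the mean curves must decide whether to smooth that response alone or to smooth all responses together.

For linear regressions with a common design the two approaches agree (Zellner 1962). Smoothing splines for vector responses (Fessler 1991) behave differently. Theorem 1 of Wang, Guo and Brown (2000), referred to below as WGB, treats two responses on a common design. It shows that any nonzero error correlation makes the joint spline strictly more precise for every linear functional outside the unpenalized space. Precision there is an average over independent Gaussian priors for the two curves. The theorem does not cover fixed curves or dependent ones, although curves are usually studied together because they may be related.

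Much of the related work also fixes a Gaussian model or an estimator. For a given covariance model, cokriging on a common design reduces to kriging under a proportionality condition called autokrigeability (Wackernagel 2003). Zhang and Cai (2015) and Chen, Fan and Wang (2026) study the gain from cokriging further. Welsh and Yee (2006) analyze local polynomial estimators for vector responses, and Solnon (2013) compares oracle risks of multi-task and single-task ridge estimators. The closest minimax result is due to Matsuda (2022). He extends the theorem of Pinsker (1980) to vector sequences in a single ellipsoid matched to the loss, and attains the bound adaptively when the noise covariance is known. To our knowledge, none of this work identifies when correlated responses lower the minimax risk for a given curve.

In this paper we answer that question for a common design. One algebraic condition decides whether the minimax risk over all estimators is lowered, whether every marginal spline can be improved by a joint spline, and whether the Bayesian comparison holds uniformly over a set of dependent priors. The condition is a worst-case form of the failure of autokrigeability, and these results are exact in finite samples. For regular designs the same condition decides whether the leading constant of the minimax risk is lowered.

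Section 2 gives the model and the main theorem. Section 3 treats large samples. Section 4 specializes to two responses and recovers the theorem of WGB. Section 5 is a discussion, and proofs are in the Appendix.

## 2 Models and Estimation

### 2.1 Multiresponse Models

Fix integers $p\ge2$ and $n>m\ge2$, and distinct points $t_1,\dots,t_n\in[0,1]$. We observe
$$y_{ki}=f_k(t_i)+\epsilon_{ki},\qquad k=1,\dots,p;\ i=1,\dots,n. \tag{1}$$
The vectors $(\epsilon_{1i},\dots,\epsilon_{pi})^T$ are independent $\mathrm N(0,R)$ with $R$ positive definite. Each response is measured in units of its error standard deviation, so $R=(\rho_{kl})$ is a correlation matrix. Let $e_1$ be the first unit vector and put $r=Re_1$. Let $Y$ and $F$ be the $n\times p$ matrices of observations and function values, with columns $\boldsymbol y_k$ and $\boldsymbol f_k$. We write $A\preceq B$ when $B-A$ is positive semi-definite.

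Each $f_k$ lies in the Sobolev space of order $m$. The roughness matrix of $f=(f_1,\dots,f_p)^T$ is
$$J(f)=\int_0^1 f^{(m)}(t)f^{(m)}(t)^T\,dt .$$
Let $\mathcal B$ be a compact convex set of positive semi-definite $p\times p$ matrices, and define
$$\mathcal F=\{f: J(f)\preceq B\text{ for some }B\in\mathcal B\},\qquad L=\max_{B\in\mathcal B}B_{11}. \tag{2}$$
We assume $L>0$. Every $f_1$ with $\int (f_1^{(m)})^2\le L$ occurs in $\mathcal F$: take $f=f_1Be_1/L$ with $B_{11}=L$.

We call $\mathcal B$ *sign invariant* if it is unchanged when any row and the matching column are multiplied by $-1$. The leading example is
$$\mathcal B_s=\{B\succeq0: B_{kk}\le s_k^2,\ k=1,\dots,p\},\qquad s_k>0 .$$
For this set, $\mathcal F$ is defined by the separate bounds $\int (f_k^{(m)})^2\le s_k^2$.

### 2.2 Estimation of the Functions

For a penalty matrix $\Lambda\succeq0$, the joint spline minimizes
$$\mathrm{tr}\{(Y-F)R^{-1}(Y-F)^T\}+\mathrm{tr}\{\Lambda J(f)\}. \tag{3}$$
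Denote its fitted values for the first response by $\hat{\boldsymbol f}_1^\Lambda$. The criterion of WGB has $p=m=2$ and $\Lambda$ diagonal.

Define the symmetric matrix $K$ by letting $\boldsymbol v^TK\boldsymbol v$ be the least value of $\int (g^{(m)})^2$ among interpolants $g$ of $\boldsymbol v$. Its null space is $\mathrm{span}(T)$, where $T$ is the design matrix of the polynomials of degree below $m$. The marginal spline is $\tilde{\boldsymbol f}_1^\lambda=(I+\lambda K)^{-1}\boldsymbol y_1$ (Wahba 1990).

Let $0=\kappa_1=\dots=\kappa_m<\kappa_{m+1}\le\dots\le\kappa_n$ be the eigenvalues of $K$, with orthonormal eigenvectors $\boldsymbol\gamma_j$. The vectors $X_j=Y^T\boldsymbol\gamma_j$ are independent $\mathrm N(\theta_j,R)$, where $\theta_j=F^T\boldsymbol\gamma_j$. We have $F^TKF\preceq J(f)$, with equality for natural splines. Hence the function values allowed by (2) are exactly those with
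$$\sum_j\kappa_j\theta_j\theta_j^T\preceq B\quad\text{for some }B\in\mathcal B. \tag{4}$$
The solution of (3) is $\hat\theta_j=(I+\kappa_jR\Lambda)^{-1}X_j$.

Let $\Pi_B$ be the prior under which the $\theta_j$ are independent, $\mathrm N(0,B/\kappa_j)$ for $j>m$ and diffuse for $j\le m$. The prior of WGB corresponds to a diagonal $B$. For a linear estimator that reproduces polynomials of degree below $m$, let $M_B(\cdot)$ be its mean squared error matrix under $\Pi_B$.

### 2.3 Properties of the Joint Estimates

For an $n\times n$ matrix $Q\succeq0$, define the maximum risk
$$\mathcal R_Q(\hat{\boldsymbol f}_1)=\sup_{f\in\mathcal F}\mathrm E(\hat{\boldsymbol f}_1-\boldsymbol f_1)^TQ(\hat{\boldsymbol f}_1-\boldsymbol f_1).$$
Let $\mathcal R_Q^J$ be its infimum over all estimators based on $Y$, and $\mathcal R_Q^M$ its infimum over all estimators based on $\boldsymbol y_1$. In this section estimators may depend on the error covariance and on $\mathcal B$.

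We call $Q$ *nontrivial* if $KQ\ne0$. The loss for a single functional $\boldsymbol x^T\boldsymbol f_1$ has $Q=\boldsymbol x\boldsymbol x^T$, which is nontrivial exactly when $\boldsymbol x\notin\mathrm{span}(T)$. Our condition for a gain is
$$\text{there is no }B\in\mathcal B\text{ with }Be_1=Lr. \tag{G}$$

**Theorem 1** *Assume (1) and (2).*

*(a) Suppose (G) holds. For every $0<\lambda<\infty$ there is a $\Lambda\succeq0$, diagonal if $\mathcal B$ is sign invariant, such that*
$$\mathcal R_Q(\hat{\boldsymbol f}_1^\Lambda)<\mathcal R_Q(\tilde{\boldsymbol f}_1^\lambda)\quad\text{for all nontrivial }Q .$$
*For the same $\Lambda$ and every $B\in\mathcal B$ with $B_{11}=L$, the matrix $M_B(\tilde{\boldsymbol f}_1^\lambda)-M_B(\hat{\boldsymbol f}_1^\Lambda)$ is positive semi-definite with null space $\mathrm{span}(T)$.*

*(b) Suppose (G) holds. Then $\mathcal R_Q^J<\mathcal R_Q^M$ for every nontrivial $Q$.*

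*(c) Suppose (G) fails. Then $\mathcal R_Q^J=\mathcal R_Q^M$ for every $Q\succeq0$. The marginal spline with $\lambda=1/L$ is the posterior mean given all of $Y$ under some $\Pi_B$ with $B\in\mathcal B$ and $B_{11}=L$. For every $\boldsymbol x^T\boldsymbol f_1$, it is also minimax among estimators linear in $Y$.*

The proof is in the Appendix. By (c), each conclusion in (a) and (b) is equivalent to (G). A nonsingular linear change of the responses preserves the form of (1) and (2), so the theorem also applies to a linear combination such as $f_1-f_2$.

**Corollary 1** *Under the separate bounds $\mathcal B_s$, and for any nontrivial $Q$, we have $\mathcal R_Q^J<\mathcal R_Q^M$ if and only if*
$$|\rho_{1k}|>s_k/s_1\quad\text{for some }k\ge2. \tag{5}$$

To see this, suppose $B\in\mathcal B_s$ has $Be_1=s_1^2r$. Then $s_1^4\rho_{1k}^2\le s_1^2s_k^2$ for all $k$, so (5) fails. Conversely, if (5) fails, then $s_1^2rr^T\in\mathcal B_s$ violates (G).

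Condition (G) has a simple interpretation. If $f_k=\rho_{1k}f_1$, the adjusted response $\boldsymbol y_k-\rho_{1k}\boldsymbol y_1$ is pure noise. Condition (G) says that this cannot happen for all $k$ when $f_1$ is as rough as allowed. Adding a small multiple $\tau$ of a suitable combination of adjusted responses to $\boldsymbol y_1$ then lowers the largest roughness by order $\tau$, and raises the variance only by order $\tau^2$.

## 3 Efficiency in Large Samples

A strict inequality could become negligible as $n$ grows. We now show that the gain persists. Keep $p$, $m$, $R$ and $\mathcal B$ fixed. Assume that for some constants $c_0,c_1>0$, with $\nu_n=c_1n^{1/(2m+1)}$,
$$\nu_n\kappa_{\lceil u\nu_n\rceil}\to u^{2m}\ \text{ for each }u>0,\qquad \kappa_j\ge c_0j^{2m}/n\ \text{ for all }j>m. \tag{D}$$
This is the usual behavior of spline eigenvalues. It holds for equally spaced points with $c_1=\pi^{-2m/(2m+1)}$ (Utreras 1983, Speckman 1985).

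For $p\times p$ matrices $H,\Omega\succeq0$, put
$$\Psi(H)=R-R(H+R)^{-1}R,\qquad \mathcal P(\Omega)=\sup\int_0^\infty\mathrm{tr}\{\Omega\Psi(H(u))\}\,du. \tag{6}$$
The supremum is over measurable $H(u)\succeq0$ with $\int u^{2m}H(u)\,du\preceq B$ for some $B\in\mathcal B$. For a single response with unit weight it equals Pinsker's constant
$$P(L)=\{(2m+1)L\}^{1/(2m+1)}\{m/(m+1)\}^{2m/(2m+1)} .$$

We also use the blockwise form of the Efron and Morris (1972) estimator studied by Matsuda (2022), with an estimated covariance. Let $N=\lceil n^{1/(4m+2)}\rceil$ and $b=\lceil N^{3/2}\rceil$. Take $n$ large enough that $N>p+1$ and $bN\le n/2$. Divide $1,\dots,bN$ into consecutive blocks of length $N$, and let $X_{(l)}$ have rows $X_j^T$ for $j$ in block $l$. Let $\hat R$ be the average of $X_jX_j^T$ over $j>n/2$. Estimate the coefficients in block $l$ by
$$X_{(l)}\{I-(N-p-1)(X_{(l)}^TX_{(l)})^{-1}\hat R\}, \tag{7}$$
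and all remaining coefficients by zero. This rule is equivariant under rescaling of the responses. It therefore requires neither the error covariance nor $\mathcal B$.

**Theorem 2** *Assume (1), (2) and (D).*

*(a) The ratio $\mathcal R_I^J/\mathcal R_I^M$ converges to $\mathcal E=\mathcal P(e_1e_1^T)/P(L)$, and $\mathcal E<1$ if and only if (G) holds. The maximum risk of (7) for $\boldsymbol f_1$, divided by $\mathcal R_I^M$, has the same limit. If $\mathcal B$ is sign invariant, then*
$$\mathcal E\ge\{(R^{-1})_{11}\}^{-2m/(2m+1)},$$
*with equality for $\mathcal B=\{Le_1e_1^T\}$.*

*(b) If (G) holds, then*
$$\limsup_{n\to\infty}\frac{\inf_\Lambda\mathcal R_I(\hat{\boldsymbol f}_1^\Lambda)}{\inf_\lambda\mathcal R_I(\tilde{\boldsymbol f}_1^\lambda)}<1 .$$
*For sign invariant $\mathcal B$, diagonal $\Lambda$ suffice.*

*(c) Take $\mathcal B=\mathcal B_s$ and the loss $\sum_k\omega_k\|\hat{\boldsymbol f}_k-\boldsymbol f_k\|^2$ with fixed $\omega_k>0$. The ratio of the joint minimax risk to the minimax risk of function-by-function estimators converges. Its limit is below one if and only if $\rho_{kl}(s_k-s_l)\ne0$ for some $k,l$.*

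The proof is in the Appendix. The derivation of the constant (6) and of its attainment follows Pinsker (1980) and Matsuda (2022). The new content of Theorem 2 is the comparison of joint and marginal risks.

## 4 Two Responses

Let $p=2$ and $\rho=\rho_{12}$. The theorem of WGB also covers functionals $\boldsymbol x_1^T\boldsymbol f_1+\boldsymbol x_2^T\boldsymbol f_2$ that involve both curves. This full matrix comparison extends to dependent priors as follows.

**Proposition 1** *Suppose all members of $\mathcal B$ have the same diagonal $b_1,b_2>0$. Let $\tilde{\boldsymbol f}$ stack the marginal splines with parameters $1/b_1$ and $1/b_2$. The following are equivalent.*

*(i) Condition (G) holds for each curve, that is, $B_{12}\notin\{\rho b_1,\rho b_2\}$ for all $B\in\mathcal B$.*

*(ii) There is a linear estimator $\hat{\boldsymbol f}$ such that, for every $B\in\mathcal B$, the matrix $M_B(\tilde{\boldsymbol f})-M_B(\hat{\boldsymbol f})$ is positive semi-definite with null space $\mathrm{span}(T)\times\mathrm{span}(T)$.*

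The proof is in the Appendix. As an example, let the prior correlation between the curves range over $[-\gamma,\gamma]$. Then (i) becomes
$$\gamma<|\rho|\min\{(b_1/b_2)^{1/2},(b_2/b_1)^{1/2}\}. \tag{8}$$
At $\gamma=0$ this is $\rho\ne0$. The joint spline of WGB is then the posterior mean, so it is at least as precise as $\hat{\boldsymbol f}$, and their strict inequality follows. Inequality (8) gives the exact amount of unknown dependence under which their conclusion can be retained by a linear estimator.

For cubic splines under (D) and a sign invariant $\mathcal B$, Theorem 2 gives $(1-\rho^2)^{4/5}\le\mathcal E\le1$. The lower end is reached when $f_2$ is known to be linear. At $\rho=0.75$ it is about $0.52$.

## 5 Discussion

Under independent priors, any nonzero error correlation helps both curves. Under separate roughness bounds, the worst-case benefit passes only from a smoother curve to a rougher one, and only above the threshold (5). The curve with the smallest $s_k$ never gains on its own. The total error over all curves is easier to improve: by Theorem 2(c), one correlated pair with unequal bounds is enough.

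Like the theorem of WGB, our results assume a common design and Gaussian errors, and they measure error at the design points. The finite sample results take the error covariance and $\mathcal B$ as known, and the penalty in Theorem 1(a) is constructed from them. We remove this knowledge only asymptotically, through (7). We make no claim about splines tuned by likelihood or cross validation.

## 6 Appendix

Write $\langle v,w\rangle=v^TRw$ and $|v|_R^2=\langle v,v\rangle$. The letter $C$ denotes constants that may change from line to line.

### Proof of Theorem 1

**Lemma 1** *Suppose (G) holds. There are $d\in\mathbb R^p$ and $c>0$ such that $r^Td=0$ and*
$$d^TBe_1<0\quad\text{for all }B\in\mathcal B\text{ with }B_{11}=L, \tag{9}$$
*and such that $a_\tau=e_1+\tau d$ satisfies, for small $\tau>0$,*
$$\max_{B\in\mathcal B}a_\tau^TBa_\tau\le L-c\tau. \tag{10}$$
*For small $\tau>0$ there are also matrices $\Lambda_\tau=e_1e_1^T+O(\tau)$ with $\Lambda_\tau r=a_\tau$ and $\Lambda_\tau\succeq e_1e_1^T/2$. They can be taken diagonal if $\mathcal B$ is sign invariant.*

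[Proof] Let $\mathcal B_1=\{B\in\mathcal B:B_{11}=L\}$. The compact convex set $\{Be_1:B\in\mathcal B_1\}$ does not contain $Lr$. Hence some $v$ satisfies
$$\max_{B\in\mathcal B_1}v^TBe_1<Lv^Tr. \tag{11}$$
Both $Be_1$ and $Lr$ have first coordinate $L$, so we may take $v_1=0$.

If $\mathcal B$ is sign invariant, the left side of (11) equals $\max_{\mathcal B_1}\sum_k|v_k||B_{k1}|$. In that case we replace $v_k$ by $|v_k|\,\mathrm{sign}(\rho_{1k})$, where $\mathrm{sign}(0)=0$. This preserves (11).

Put $d=v-(r^Tv)e_1$. Then $r^Td=0$, and (11) gives (9). By compactness there is a $c>0$ such that every $B\in\mathcal B$ has $B_{11}\le L-c$ or $d^TBe_1\le-c$. Expanding $a_\tau^TBa_\tau$ gives (10).

In general, take
$$\Lambda_\tau=\tfrac12e_1e_1^T+\tfrac12(e_1+2\tau d)(e_1+2\tau d)^T .$$
In the sign invariant case, take $\Lambda_\tau=\mathrm{diag}(1+\tau d_1,\tau d_2/\rho_{12},\dots,\tau d_p/\rho_{1p})$ with $0/0=0$. ∎

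**Lemma 2** *Suppose (G) holds, and let $w=(I+z\Lambda_\tau R)^{-1}e_1$. Uniformly in $z>0$ and small $\tau>0$,*
$$e_1-w=\frac z{1+z}(a_\tau+\zeta),\qquad \|\zeta\|\le C\tau\min(1,\tau z), \tag{12}$$
$$|w|_R^2\le(1+z)^{-2}+\min\{C\tau^2,(2z)^{-1}\}. \tag{13}$$

[Proof] The matrix $A=\Lambda_\tau R$ is self-adjoint and nonnegative for $\langle\cdot,\cdot\rangle$. Thus $(I+zA)^{-1}$ is a self-adjoint contraction. Put $q=(I+zA)^{-1}d$. Since $Ae_1=e_1+\tau d$,
$$w=\frac{e_1-z\tau q}{1+z}.$$
This gives the identity in (12) with $\zeta=\tau(q-d)$. We have $|q|_R\le|d|_R$ and $q-d=-z(I+zA)^{-1}Ad$. Also $Ad=(\Lambda_\tau-e_1e_1^T)Rd=O(\tau)$, because $r^Td=0$. The bound on $\zeta$ follows.

Next, $\langle e_1,q\rangle=\langle w,d\rangle=-z\tau\langle q,d\rangle/(1+z)$. Expanding the square gives $|w|_R^2\le(1+z)^{-2}+3\tau^2|d|_R^2$. Finally, multiplying $w+zAw=e_1$ by $w^TR$ gives
$$|w|_R^2\le r^Tw-\tfrac z2(r^Tw)^2\le\frac1{2z}. \qquad∎$$

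*Removing the polynomial part.* Express $Q$ in the basis $\boldsymbol\gamma_j$. Let $Q_0$ and $Q_1$ be its diagonal blocks for $j\le m$ and $j>m$. Since $Q\succeq0$, it is nontrivial exactly when $Q_1\neq0$.

For $j\le m$, every spline estimates $\theta_{j1}$ by $X_{j1}$. These errors have mean zero and are independent of the other coordinates, so they add $\mathrm{tr}\,Q_0$ to the risk.

Let $X$ and $\Theta$ have rows $X_j^T$ and $\theta_j^T$ for $j>m$. Put $D=\mathrm{diag}(\kappa_{m+1},\dots,\kappa_n)$, $\xi=Xe_1$ and $\vartheta=\Theta e_1$. The reduced problem is to estimate $\vartheta$ with loss matrix $Q_1$. By (4), $\Theta$ ranges over a compact set and $\vartheta$ over the ellipsoid $\vartheta^TD\vartheta\le L$.

We use the minimax theorem in the following form (Wald 1950). For a normal mean in a compact set, with known nonsingular covariance and quadratic loss, some prior has Bayes risk equal to the minimax risk, and its posterior mean is minimax.

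Both $\mathcal R_Q^J$ and $\mathcal R_Q^M$ equal $\mathrm{tr}\,Q_0$ plus the corresponding reduced minimax risk. The upper bound follows by using $X_{j1}$ for $j\le m$. For the lower bound, combine a least favorable prior for the reduced problem with independent $\mathrm N(0,\alpha R)$ priors for $j\le m$, and let $\alpha\to\infty$.

*Part (a).* Take $\Lambda=\lambda\Lambda_\tau$, so that Lemma 2 with $z=\lambda\kappa_j$ describes the weights in coordinate $j$. Normalize $\mathrm{tr}\,Q_1=1$, and put $S=(I+\lambda D)^{-1}$ and $U=I-S$. The marginal spline has reduced maximum risk
$$\mathrm{tr}(Q_1S^2)+L\beta,\qquad \beta=\|Q_1^{1/2}UD^{-1/2}\|_{\rm op}^2 .$$
Since $UD^{-1/2}$ is nonsingular, $\beta$ is bounded away from zero over all normalized $Q_1$.

By Lemma 2, the joint spline has covariance at most $S^2+C\tau^2I$ and bias $-U\Theta a_\tau+O(\tau^2)$, uniformly in $\Theta$. By (4) and (10), $(\Theta a_\tau)^TD(\Theta a_\tau)\le L-c\tau$. Its reduced maximum risk is therefore at most
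$$\mathrm{tr}(Q_1S^2)+(L-c\tau)\beta+O(\tau^2),$$
uniformly in $Q_1$. One small $\tau$ thus serves for all nontrivial $Q$.

Under $\Pi_B$ with $B_{11}=L$, both mean squared error matrices are diagonal in the basis $\boldsymbol\gamma_j$, and they agree for $j\le m$. For $j>m$, the marginal entry exceeds the joint entry by at least
$$\frac{c\tau}{\kappa_j}\Big(\frac{\lambda\kappa_j}{1+\lambda\kappa_j}\Big)^2-O(\tau^2),$$
uniformly in $B$. This proves (a).

*Part (b).* Suppose the two reduced minimax risks have the same value $g_*$. Note that $g_*<\mathrm{tr}\,Q_1$, since $(1-\varepsilon)\xi$ has maximum risk $(1-\varepsilon)^2\mathrm{tr}\,Q_1+O(\varepsilon^2)$.

Let $\delta(\xi)=\xi+\psi(\xi)$ be the marginal minimax rule supplied by the minimax theorem. Let $g(\vartheta)$ be its risk, defined on all of $\mathbb R^{n-m}$. As a posterior mean under a compactly supported prior, $\delta$ is bounded and has bounded derivatives of every order. This justifies the differentiations under expectations below.

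Let $\pi$ be least favorable for the joint problem. Its Bayes risk is $g_*$, while $g\le g_*$ on the ellipsoid. Hence $\delta$ is Bayes for $\pi$ among all rules based on $X$. Moreover, $\pi$-almost surely, $\vartheta$ maximizes $g$ over the ellipsoid. We obtain a contradiction from two perturbations of $\delta$.

First consider the rule $\xi+\psi(\xi+\tau Xd)$. Given $\Theta$, the vector $Xd$ is independent of $\xi$, because $r^Td=0$. The risk of this rule is therefore exactly $\mathrm E\,g(\vartheta+\tau Xd)$. Its Bayes risk is smallest at $\tau=0$, so
$$\int(\Theta d)^T\nabla g(\vartheta)\,d\pi=0. \tag{14}$$
At a maximizer, $\nabla g(\vartheta)=\mu D\vartheta$ with $\mu\ge0$, and we may take $\mu=0$ in the interior.

Suppose $\vartheta^TD\vartheta=L$, and choose $B\in\mathcal B$ with $B\succeq\Theta^TD\Theta$. Then $B_{11}=L$. The positive semi-definite matrix $B-\Theta^TD\Theta$ has a zero first diagonal entry, and hence a zero first column. By (9),
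$$(\Theta d)^TD\vartheta=d^TBe_1<0 .$$
So the integrand in (14) is nonpositive, and it is negative wherever $\mu>0$. It follows that $\nabla g(\vartheta)=0$ almost surely.

At a maximizer with zero gradient, $v^T\nabla^2g(\vartheta)v\le0$ for every $v$ pointing into the ellipsoid. These directions contain an open half-space. By symmetry and continuity the inequality holds for all $v$. Thus $\mathrm{tr}\,\nabla^2g(\vartheta)\le0$ almost surely.

The second perturbation is a dilation, in the spirit of the Rellich–Pohozaev identities for elliptic equations. Put $\chi=2\,\mathrm{div}(Q_1\psi)+\psi^TQ_1\psi$. By Gaussian integration by parts (Stein 1981), the rule $\xi+\alpha\psi(\alpha\xi)$ has risk
$$\mathrm{tr}\,Q_1+\alpha^2\,\mathrm E\chi(\alpha\xi).$$
In particular, $g(\vartheta)=\mathrm{tr}\,Q_1+\mathrm E\chi(\xi)$. A second integration by parts shows that the derivative of the risk at $\alpha=1$ is
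$$2\,\mathrm E\chi(\xi)+\mathrm E\{\xi^T\nabla\chi(\xi)\}=2\{g(\vartheta)-\mathrm{tr}\,Q_1\}+\vartheta^T\nabla g(\vartheta)+\mathrm{tr}\,\nabla^2g(\vartheta).$$
Almost surely this is at most $2(g_*-\mathrm{tr}\,Q_1)<0$. The Bayes risk can therefore be lowered, which is a contradiction. Since $\mathcal R_Q^J\le\mathcal R_Q^M$ always holds, (b) follows.

*Part (c).* Let $B\in\mathcal B$ satisfy $Be_1=Lr$. Then $Lrr^T=Be_1e_1^TB/B_{11}\preceq B$. Hence $f=f_1r$ belongs to $\mathcal F$ whenever $\int(f_1^{(m)})^2\le L$.

In this submodel, $Z=Y-\boldsymbol y_1r^T$ is independent of $\boldsymbol y_1$ and has a distribution free of $f_1$. Average any joint estimator of $Q^{1/2}\boldsymbol f_1$ with finite maximum risk over this distribution. By Jensen's inequality, the result is a marginal estimator with no larger maximum risk. It is linear if the original estimator is linear. In particular $\mathcal R_Q^J=\mathcal R_Q^M$.

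Under $\Pi_B$ and for $j>m$, the vector $X_j-X_{j1}r$ has covariance $(Be_1-Lr)/\kappa_j=0$ with $\theta_{j1}$. It is also uncorrelated with $X_{j1}-\theta_{j1}$. Hence $\mathrm E(\theta_{j1}\mid Y)=X_{j1}/(1+\kappa_j/L)$. The same formula holds for $j\le m$, so the posterior mean is $\tilde{\boldsymbol f}_1^{1/L}$.

Finally, a rule $\boldsymbol w^T\boldsymbol y_1$ for $\boldsymbol x^T\boldsymbol f_1$ has finite maximum risk only if $\boldsymbol x-\boldsymbol w\perp\mathrm{span}(T)$. That risk is then $\|\boldsymbol w\|^2+L(\boldsymbol x-\boldsymbol w)^TK^+(\boldsymbol x-\boldsymbol w)$, where $K^+$ is the Moore–Penrose inverse. It is smallest at $\boldsymbol w=(I+K/L)^{-1}\boldsymbol x$. This is the known minimax property of the spline (Li 1982), and the averaging argument extends it to rules linear in $Y$. ∎

### Proof of Theorem 2

Write $\nu=\nu_n$. Completing the square shows that, for every $p\times p$ matrix $V$,
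$$\Psi(H)\preceq(I-V)R(I-V)^T+VHV^T, \tag{15}$$
with equality at $V=R(H+R)^{-1}$. Thus $\Psi$ is concave, $\Psi(H)\preceq R$ and $\Psi(H)\preceq H$. Also $\Psi(\alpha H)\succeq\alpha\Psi(H)$ for $0\le\alpha\le1$.

The convergence in (D) is uniform on compact subsets of $(0,\infty)$, by monotonicity. From (4) and (D), uniformly over $\mathcal F$,
$$\sum_{j>u\nu}\|\theta_j\|^2\le C\nu u^{-2m}\qquad\text{whenever }u\nu\ge m. \tag{16}$$

**Lemma 3** *Assume (D), and let $p\ge1$. Under the loss $\sum_j(\hat\theta_j-\theta_j)^T\Omega(\hat\theta_j-\theta_j)$, the minimax risk and the maximum risk of (7) both equal $\nu\{\mathcal P(\Omega)+o(1)\}$.*

[Proof] *Upper bound.* Let $H_l$ be the average of $\theta_j\theta_j^T$ over block $l$. First use $R$ in place of $\hat R$ in (7), and let $E_l$ be the resulting $N\times p$ matrix of errors. After whitening, Lemma 3.1 and Theorem 3.1 of Matsuda (2022) state that, for $N>p+1$,
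$$\mathrm E(E_l^TE_l)=NR-(N-p-1)^2R\,\mathrm E(X_{(l)}^TX_{(l)})^{-1}R\preceq N\Psi(H_l)+2(p+1)R. \tag{17}$$
The identity is due to Matsuda and Strawderman (2022). We have $b=o(\nu)$ and $bN/\nu\to\infty$. By (16) and (17), the risk is at most $N\sum_l\mathrm{tr}\{\Omega\Psi(H_l)\}+o(\nu)$.

Fix $0<\varepsilon<1$. Blocks not contained in $(\varepsilon\nu,\nu/\varepsilon]$ contribute at most $C\varepsilon\nu+o(\nu)$. This follows from $\Psi\preceq R$ at the lower end, and from $\Psi(H)\preceq H$ and (16) at the upper end.

For each remaining block put $H(u)=H_l$ on $(l-1)N<u\nu\le lN$, and put $H=0$ elsewhere. By (4) and (D), $\int u^{2m}H\preceq\{1+o(1)\}B$ for some $B\in\mathcal B$, where the $o(1)$ term is uniform over $\mathcal F$. These blocks therefore contribute at most $\{1+o(1)\}\nu\mathcal P(\Omega)$. Letting $\varepsilon\to0$ gives the upper bound for known $R$.

The matrix $\hat R$ is independent of the blocks. By (16), $\sum_{j>n/2}\|\theta_j\|^2=O(1)$, so $\mathrm E\|\hat R-R\|^2=O(1/n)$ uniformly. The identity in (17) implies
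$$(N-p-1)^2\,\mathrm E(X_{(l)}^TX_{(l)})^{-1}\preceq NR^{-1}.$$
Replacing $R$ by $\hat R$ therefore changes the estimator by $O(bN/n)=O(1)$ in mean square. The triangle inequality completes the upper bound.

*Lower bound.* Let $H$ be feasible in (6), with bound $B$. Truncate $H$ to a compact subinterval of $(0,\infty)$, average it over the cells of a fine partition, and multiply it by a constant slightly below one. By concavity, this loses arbitrarily little of the objective. We may thus assume that $H$ is a step function with compact support in $(0,\infty)$, and that $\int u^{2m}H\preceq(1-\eta)B$ for some $\eta>0$.

Take independent $\theta_j\sim\mathrm N(0,H(j/\nu))$. The Bayes risk is $\nu[\int\mathrm{tr}\{\Omega\Psi(H)\}+o(1)]$. The matrix $\sum_j\kappa_j\theta_j\theta_j^T$ has mean tending to $\int u^{2m}H$, and its entries have variance $O(1/\nu)$. Its range lies almost surely in that of $B$. Hence (4) holds with probability tending to one.

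When (4) holds, $\sum_j\|\theta_j\|^2\le C\nu$ by (16). Given any estimator of $(\Omega^{1/2}\theta_j)_j$, project it onto a centered ball of radius $O(\nu^{1/2})$ that contains the target on this event. The loss does not increase on the event. The projected estimator has a loss with second moment $O(\nu^2)$, so the complementary event contributes $o(\nu)$ by the Cauchy–Schwarz inequality. The maximum risk of the original estimator is therefore at least the Bayes risk minus $o(\nu)$. ∎

*Part (a).* Define $u_0$ by $u_0^{2m+1}=L(m+1)(2m+1)/m$, and put $\phi(u)=\min\{1,(u/u_0)^m\}$. Direct integration gives Pinsker's identities
$$\int u^{2m}(\phi^{-1}-1)=L,\qquad \int(1-\phi)=\int(1-\phi)^2+Lu_0^{-2m}=P(L). \tag{18}$$
For one response, the choices $H=\phi^{-1}-1$ in (6) and $V=\phi$ in (15) show that the constant is $P(L)$. Lemma 3 now gives both limits in (a). If (G) fails, then $\mathcal E=1$ by Theorem 1(c).

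Suppose (G) holds. By (15), $\Psi(H)_{11}\le|e_1-v|_R^2+v^THv$ for every vector $v$. Choose $v=\phi(u)a_\tau$ for $u\le\tau^{-1/2}$, and $v=e_1$ for larger $u$. Since $r^Td=0$,
$$|e_1-\phi a_\tau|_R^2=(1-\phi)^2+\phi^2\tau^2|d|_R^2 .$$
Using $\phi^2\le(u/u_0)^{2m}$ and (10), every feasible $H$ satisfies
$$\int\Psi(H)_{11}\le\int(1-\phi)^2+\tau^{3/2}|d|_R^2+(L-c\tau)u_0^{-2m}+L\tau^m .$$
By (18), the right side is below $P(L)$ for small $\tau$. Thus $\mathcal E<1$.

If $\mathcal B$ is sign invariant, averaging over signs gives a diagonal member with first entry $L$. All functions $H=h(u)e_1e_1^T$ with $h\ge0$ and $\int u^{2m}h\le L$ are then feasible. For $\mathcal B=\{Le_1e_1^T\}$ there are no others. With $\sigma=(R^{-1})_{11}$ we have $\Psi(he_1e_1^T)_{11}=h/(1+\sigma h)$. The supremum over these $H$ is $\sigma^{-1}P(\sigma L)=\sigma^{-2m/(2m+1)}P(L)$.

*Part (b).* With $z_j=\lambda\kappa_j$, the marginal spline has maximum risk
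$$\sum_j(1+z_j)^{-2}+\lambda L\max_j\frac{z_j}{(1+z_j)^2}.$$
If $\lambda/\nu\to\ell\in(0,\infty)$, then (D) and dominated convergence show that this risk, divided by $\nu$, tends to
$$G(\ell)=\int_0^\infty(1+\ell u^{2m})^{-2}du+\ell L/4 .$$
The variance term decreases in $\lambda$ and the bias term increases. The normalized risk therefore diverges if $\lambda/\nu$ tends to zero or infinity. Its infimum over $\lambda$ converges to $G(\ell_*)>0$, where $\ell_*$ minimizes $G$.

Take $\lambda=\ell_*\nu$ and $\Lambda=\lambda\Lambda_\tau$. By (12), the squared bias of the joint spline in coordinate $j$ is at most
$$\tfrac14z_j(a_\tau^T\theta_j)^2+C\tau^2z_j\|\theta_j\|^2 .$$
For $z_j\le8$, this follows from $z^2/(1+z)^2\le z/4$ and $\|\zeta\|\le C\tau^2$. For $z_j>8$, bound the squared bias by $2(a_\tau^T\theta_j)^2+2(\zeta^T\theta_j)^2$ and use $\|\zeta\|\le C\tau$. By (4) and (10), the total squared bias is at most $\lambda\{(L-c\tau)/4+C\tau^2\}$.

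By (13) and (D), the variance exceeds that of the marginal spline by at most
$$C\nu\int_0^\infty\min(\tau^2,u^{-2m})\,du\le C\nu\tau^{2-1/m}.$$
The constants do not depend on $n$. The upper limit of the normalized joint risk is thus at most $G(\ell_*)-c\ell_*\tau/4+C\tau^{2-1/m}$. Since $m\ge2$, this is below $G(\ell_*)$ for small $\tau$.

*Part (c).* Put $\Omega=\mathrm{diag}(\omega_k)$. The class $\mathcal F$ is a product, so the function-by-function minimax risk is $\nu\{P_0+o(1)\}$, where $P_0=\sum_k\omega_kP(s_k^2)$. By Lemma 3, the ratio converges to $\mathcal P(\Omega)/P_0\le1$. Let $\phi_k$ be the function $\phi$ for $L=s_k^2$, and let $\Phi=\mathrm{diag}(\phi_k)$.

If $\rho_{kl}(s_k-s_l)=0$ for all $k,l$, then $\Phi$ commutes with $R$. Hence $H=(\Phi^{-1}-I)R$ is positive semi-definite, and it is feasible by (18). Since $\Psi(H)=(I-\Phi)R$, it has value $P_0$.

Otherwise we rotate the bias, a device familiar from the theory of admissible linear estimators (Cohen 1966). In (15) take $V=\Omega^{-1/2}O\Omega^{1/2}\Phi$ with $O$ orthogonal, and put $W=\Omega^{1/2}\Phi R\Omega^{1/2}$. The matrix $V^T\Omega V$ does not depend on $O$. Optimizing over $O$ gives
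$$\mathrm{tr}\{\Omega\Psi(H)\}\le\sum_k\omega_k\{(1-\phi_k)^2+\phi_k^2H_{kk}\}-2(\|W\|_*-\mathrm{tr}\,W),$$
where $\|W\|_*$ is the sum of the singular values of $W$. By (18), the first sum integrates to at most $P_0$. The quantity $\|W\|_*-\mathrm{tr}\,W$ is nonnegative and free of $H$, and it is positive when $W$ is not symmetric. For some pair $k,l$ we have $\rho_{kl}\{\phi_k(u)-\phi_l(u)\}\neq0$ for all small $u>0$, so $W$ is not symmetric there. Hence $\mathcal P(\Omega)<P_0$. ∎

### Proof of Proposition 1

If (i) fails, Theorem 1(c) shows that one marginal spline is the posterior mean under some $\Pi_B$ with $B\in\mathcal B$. Then (ii) fails.

Suppose (i) holds. For $j>m$ put $U_j=\mathrm{diag}\{\kappa_j/(\kappa_j+b_k)\}$, so that $\tilde\theta_j=(I-U_j)X_j$. Under $\Pi_B$,
$$\mathrm E(\tilde\theta_j-\theta_j)X_j^T=(I-U_j)R-U_jB/\kappa_j=U_j\Delta_B/\kappa_j,$$
where
$$\Delta_B=\begin{pmatrix}0&\rho b_1-B_{12}\\ \rho b_2-B_{12}&0\end{pmatrix}.$$
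By convexity and compactness, each $\rho b_k-B_{12}$ has a constant sign $\varsigma_k$ on $\mathcal B$ and is bounded away from zero. Put
$$A=\begin{pmatrix}0&\varsigma_2\\ \varsigma_1&0\end{pmatrix},\qquad\text{so that}\qquad \Delta_BA=\mathrm{diag}(|\rho b_k-B_{12}|).$$
Define $\hat\theta_j=\tilde\theta_j-\tau U_jA^TX_j$ for $j>m$, and $\hat\theta_j=X_j$ for $j\le m$. Errors in different coordinates are uncorrelated, and the two estimators agree for $j\le m$. For $j>m$, the mean squared error matrix decreases by
$$2\tau U_j\Delta_BAU_j/\kappa_j+O(\tau^2).$$
For small $\tau>0$ this is positive definite for all $j>m$ and all $B\in\mathcal B$. ∎
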